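\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\law}{\mathcal{L}}

\begin{document}
\small

\title{\bf Weak domination, small ball probabilities and entropy\\ of log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $X$ and $Y$ be centered log-concave random vectors in $\R^n$ such that $\|\langle\theta,Y\rangle\|_q\ls\|\langle\theta,X\rangle\|_q$ for all $\theta\in\R^n$ and $q\gr1$.
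We prove that, for every norm and every $t>0$,
$$ \PP\{\|Y\|\ls Ct\}\gr\PP\{\|X\|\ls t\}, $$
where $C$ is an absolute constant.
Thus the one-dimensional marginals of a centered log-concave vector control every quantile of every norm, however small the probability.
The main step identifies small ball probabilities with $\varepsilon$-entropy.
For every log-concave $X$ and every compact convex set $K$, the mutual information needed to reproduce $X$ with an error in $1000K$ is at most $-\ln\sup_x\PP\{X\in x+K\}$, while at least this much is needed for an error in $K$.
For symmetric log-concave vectors we also obtain a theorem of Kuelbs--Li type, which describes small ball probabilities, up to absolute constants in the radius and in the exponent, through a covering number of a centroid body and one first moment.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
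\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Anderson's theorem~\cite{Anderson} compares two centered Gaussian vectors through their one-dimensional marginals.
If no linear functional has larger variance under $Y$ than under $X$, then $\PP\{Y\in K\}\gr\PP\{X\in K\}$ for every origin symmetric convex set $K$.
A single inequality thus governs the tails, the moments and the small ball probabilities of all norms.
Its proof writes $X$ as the sum of $Y$ and an independent vector, and no such representation exists for general log-concave vectors.
We show that the conclusion nevertheless holds for centered log-concave vectors, up to an absolute dilation, once the comparison of variances is replaced by weak domination:
\begin{equation}\label{eq:weak}
\|\langle\theta,Y\rangle\|_q\ls\|\langle\theta,X\rangle\|_q\qquad\text{for all }\theta\in\R^n\text{ and }q\gr1.
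\end{equation}

Our starting point is the work of Hmadi and Liakopoulos~\cite{HL}.
For isotropic log-concave $X$, they extended the comparison with a Gaussian vector from first moments of gauges to all moments of order at least one, and they estimated the entropy of the centroid bodies of $X$.
They also proved~\cite[Theorem~1.3]{HL} that~\eqref{eq:weak} implies
$$ \left(\E\|Y\|^p\right)^{1/p}\ls C\left(n^{1/4}\sqrt{\ln(en)}\,\ln(e+\ln(en))\,\E\|X\|+\sigma_p(Y)\right),\qquad p\gr2, $$
where $\sigma_p(Y)$ is the supremum of $\|\langle\theta,Y\rangle\|_p$ over the dual unit ball.
For $Y=X$ the dimensional factor has since been removed by Zhang~\cite{Zhang}.
Moment estimates of this kind describe the upper half of the distribution of a norm.
Our main result concerns the whole distribution.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property.
Let $X$ and $Y$ be centered log-concave random vectors in $\R^n$ which satisfy~\eqref{eq:weak}.
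Then, for every closed origin symmetric convex set $K$,
\begin{equation}\label{eq:main}
\PP\{Y\in CK\}\gr\PP\{X\in K\}.
\end{equation}
More generally, for any finite family $K_1,\ldots,K_m$ of such sets,
\begin{equation}\label{eq:main-many}
\PP\{Y\in C(K_1\cap\cdots\cap K_m)\}\gr\prod_{j=1}^m\PP\{X\in K_j\}.
\end{equation}
\end{theorem}

Inequality~\eqref{eq:main} says that $\|Y\|$ is stochastically dominated by $C\|X\|$ for every norm.
Hence $(\E\|Y\|^q)^{1/q}\ls C(\E\|X\|^q)^{1/q}$ for every $q\ne0$, negative orders included.
The hypothesis is necessary up to the constant, since~\eqref{eq:main} for slabs gives~\eqref{eq:weak} for $Y/C$.
Taking one of the vectors Gaussian, we see that a centered log-concave vector with $\|\langle\theta,Y\rangle\|_q\ls\sqrt q\,|\theta|$ for all $\theta$ and $q\gr1$ gives $CK$ at least the standard Gaussian measure of $K$.
Taking $Y=X$ in~\eqref{eq:main-many} gives a log-concave form of Royen's correlation inequality~\cite{Royen}, with a dilation.

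Earlier comparisons under weak domination deal with expectations and upper tails.
For Gaussian $X$ they follow from Talagrand's majorizing measure theorem~\cite{Talagrand}, and van Handel~\cite{vanHandel}, building on work of Liu~\cite{Liu}, strengthened them to the convex order.
Lata\l a~\cite{Latala-domination} treated dominating vectors which satisfy a regularity condition.
Bednorz~\cite{Bednorz} recently characterized expected suprema through one-dimensional laws for unconditional log-concave vectors.
Such comparisons do not by themselves give small ball estimates: a random sign is dominated in the convex order by a multiple of a Gaussian variable, yet it never takes small values.
The same example shows that log-concavity of $Y$ cannot be dropped from Theorem~\ref{th:main}.

\medskip

We reach small balls through the $\varepsilon$-entropy, or rate--distortion function, of Shannon and Kolmogorov~\cite{Kolmogorov}.
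For a random vector $X$ and a nonempty compact convex set $K$, put
$$ H(X,K)=\inf\{I(X;U):X-U\in K\text{ almost surely}\},\qquad Q(X,K)=\sup_{x\in\R^n}\PP\{X\in x+K\}, $$
where $I$ denotes mutual information and the infimum is over all joint laws of $(X,U)$ with the given first marginal.
The first quantity measures the cost of covering the entire distribution by translates of $K$, while the second sees only the best translate.
One always has $H(X,K)\gr-\ln Q(X,K)$.
For log-concave vectors this can be reversed, with no symmetry assumption.

\begin{theorem}\label{th:entropy}
Let $X$ be a log-concave random vector in $\R^n$ and let $K$ be a nonempty compact convex set.
Then
\begin{equation}\label{eq:entropy}
H(X,1000K)\ls-\ln Q(X,K)\ls H(X,K),
\end{equation}
and
\begin{equation}\label{eq:entropy-integral}
\int_1^\infty H(X,rK)\,\frac{\ln r}{r^2}\,dr\ls-\ln Q(X,K).
\end{equation}
\end{theorem}

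The weight in~\eqref{eq:entropy-integral} is a probability density.
The constant $1000$ is not optimized; it cannot be replaced by a number smaller than $e$.
When $X$ has a density $f$ and $K$ is a convex body shrinking to a point, \eqref{eq:entropy} becomes the comparison between the differential entropy of $X$ and $-\ln\|f\|_\infty$, whose sharp form is due to Bobkov and Madiman~\cite{BM}.
For Gaussian measures, the relation between small balls, randomly centered small balls and quantization was developed by Dereich, Fehringer, Matoussi and Scheutzow~\cite{DFMS} and by Dereich and Lifshits~\cite{DL}, using the Cameron--Martin formula and Gaussian isoperimetry.

In terms of entropy, Theorem~\ref{th:main} has a version in which $Y$ is arbitrary.

\begin{theorem}\label{th:general-Y}
Let $X$ be centered and log-concave in $\R^n$, and let $Y$ be any random vector satisfying~\eqref{eq:weak}.
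Then, for every nonempty compact origin symmetric convex set $K$,
$$ H(Y,CK)\ls-\ln\PP\{X\in K\}, $$
where $C$ is an absolute constant.
\end{theorem}

\medskip

Our last theorem connects small balls with the centroid bodies $Z_p(X)$, whose support functions are $\theta\mapsto\|\langle\theta,X\rangle\|_p$.
Let $N(A,B)$ denote the covering number of $A$ by translates of $B$.
Kuelbs and Li~\cite{KL} related Gaussian small ball probabilities to the covering numbers of the Cameron--Martin ball, and Mourtada~\cite{Mourtada} recently gave a two-sided Gaussian characterization in terms of covering numbers and local widths.
In the log-concave setting the centroid bodies take the place of the dilates of the Cameron--Martin ball.

\begin{theorem}\label{th:centroid}
Let $X$ be symmetric, nondegenerate and log-concave in $\R^n$, let $K$ be an origin symmetric convex body and let $p\gr2$.
\begin{enumerate}
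\item[{\rm (i)}] If $\PP\{X\in K\}\gr e^{-p}$, then, with an absolute constant $A$,
\begin{equation}\label{eq:KL}
N(Z_p(X),AK)\ls e^{Ap}\qquad\text{and}\qquad\E\|X\|_{K+Z_p(X)}\ls A.
\end{equation}
\item[{\rm (ii)}] Conversely, if~\eqref{eq:KL} holds for some $A\gr1$, then $\PP\{X\in4A^2K\}\gr e^{-2Ap}$.
\end{enumerate}
\end{theorem}

For sets of probability at least $1/2$, the covering estimate in~(i) is the generalized dual Sudakov inequality conjectured by Mendelson, Milman and Paouris~\cite{MMP}, whose self generated case is studied in~\cite[Theorem~1.4]{HL}.
Here the probability may be as small as $e^{-p}$, and this is the range in which a converse holds.

\medskip

All four theorems rest on one construction.
Relative entropy with respect to a log-concave measure is displacement convex.
Given two measures, we split both into pieces so as to minimize the deficit in this convexity inequality plus a multiple of the information spent on the splitting.
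A pair which no further splitting improves turns out to be comparable in the convex order, after centering and dilation.

Minimizing a penalized entropic distance and testing the minimizer by conditioning is the scheme of Gowers, Green, Manners and Tao~\cite{GGMT}.
The test we apply, which compares information budgets by resampling a label given an interpolated point, is taken from Zhang~\cite[Proposition~2.2]{Zhang}, who credits the resampling to Hu, Wang and Wu~\cite{HWW}.
Zhang's inequality carries an additive entropy term and is therefore effective only for large budgets.
The minimization removes this term, and that is what gives access to small balls.
In Section~\ref{sec:domination} we use a second kind of budget, suggested by Wyner's common information~\cite{Wyner}.
Neither the slicing theorem nor the Kannan--Lov\'asz--Simonovits inequality is needed.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:splitting} carries out the construction.
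Theorem~\ref{th:entropy} is proved in Section~\ref{sec:entropy}, Theorems~\ref{th:main} and~\ref{th:general-Y} in Section~\ref{sec:domination}, and Theorem~\ref{th:centroid} in Section~\ref{sec:centroid}.
Appendix~\ref{app:first} shows that, for symmetric log-concave vectors, a comparison of the first moments of all norms already implies a comparison of all quantiles below the median.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminary results}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The Euclidean norm and unit ball are $|\cdot|$ and $B_2^n$, the gauge of a convex body $K$ is $\|\cdot\|_K$, and the law of $X$ is $\law(X)$.
A log-concave probability measure has a log-concave density on the affine hull of its support, and this density decays exponentially~\cite{Borell}.
It is nondegenerate when the affine hull is $\R^n$.
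If $\mu$ is log-concave and $L$ is compact and convex, then $x\mapsto-\ln\mu(x+L)$ is convex and lower semicontinuous.
If $\mu$ and $L$ are also symmetric, this function is even and hence minimal at the origin.

We write $D(\alpha\|\mu)$ for relative entropy.
The identity
\begin{equation}\label{eq:chain}
\E\,D(\law(X\mid U)\|\mu)=D(\law(X)\|\mu)+I(X;U)
\end{equation}
will be used throughout, as will the bound $D(\alpha\|\mu)\gr-\ln\mu(A)$ for $\alpha$ carried by $A$.
We also use the chain rule and the data processing inequality for mutual information, Pinsker's inequality $\|\alpha-\mu\|_1\ls\sqrt{2D(\alpha\|\mu)}$, and the lower semicontinuity of $D$ and $I$ under weak convergence.
If $U_1,\ldots,U_m$ are conditionally independent given $X$, then $I(X;U_1,\ldots,U_m)\ls\sum_jI(X;U_j)$.
See~\cite{PW} for these facts.

The next lemma is McCann's displacement convexity~\cite{McCann}.

\begin{lemma}\label{lem:displacement}
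Let $\mu$ be a log-concave probability measure, let $\alpha_1,\ldots,\alpha_k$ have finite entropy relative to $\mu$, and let $w_1,\ldots,w_k>0$ have sum one.
There is a coupling $(X_1,\ldots,X_k)$ of these measures such that
$$ D\Big(\law\Big(\sum_jw_jX_j\Big)\,\Big\|\,\mu\Big)\ls\sum_jw_jD(\alpha_j\|\mu). $$
\end{lemma}

For $k=2$ and compactly supported $\mu$, a direct proof is given in~\cite[Lemma~2.1]{Zhang}.
The support restriction is removed by conditioning on large balls and using lower semicontinuity, and general $k$ follows by induction.

For integrable random vectors we write $X\preceq Y$ if $\E f(X)\ls\E f(Y)$ for every lower semicontinuous convex $f:\R^n\to(-\infty,\infty]$.
Every such $f$ is an increasing limit of maxima of finitely many affine functions, so it suffices to test convex $1$-Lipschitz functions.
By Strassen's theorem~\cite{Strassen}, $X\preceq Y$ if and only if there is a coupling with $\E[Y\mid X]=X$.

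A \emph{label} is a random vector $\xi$ with finitely many values, all in $B_2^n$.
For centered $X$, let $W(X,\xi)\gr0$ be the supremum of $\E\langle\xi,X\rangle$ over all couplings of $\law(X)$ and $\law(\xi)$.

\begin{lemma}\label{lem:labels}
Let $X,Y$ be centered and let $\omega\gr0$.
If $W(X,\xi)\ls W(Y,\xi)+\omega$ for every label $\xi$, then $\E f(X)\ls\E f(Y)+\omega$ for every convex $1$-Lipschitz function $f$.
\end{lemma}

\begin{proof}
We may assume that $f(x)=\max_{\theta\in\Theta}(\langle\theta,x\rangle-\ell(\theta))$ with $\Theta\subseteq B_2^n$ finite.
Let $\xi$ be a maximizing $\theta$ at the point $X$.
Then $\E f(X)\ls W(X,\xi)-\E\ell(\xi)$, whereas $\E f(Y)\gr W(Y,\xi)-\E\ell(\xi)$.
\end{proof}

Put $\Lambda_X(\theta)=\ln\E e^{\langle\theta,X\rangle}$ and $\Lambda_X^*(x)=\sup_\theta(\langle\theta,x\rangle-\Lambda_X(\theta))$.
The variational formula for entropy gives $\Lambda_X^*(a)\ls D(\alpha\|\law(X))$ whenever $\alpha$ has barycenter $a$.
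Consequently, for integrable $X$,
\begin{equation}\label{eq:cramer-information}
\E\Lambda_X^*(\E[X\mid U])\ls I(X;U).
\end{equation}

\begin{lemma}\label{lem:cramer}
Let $X$ be nondegenerate and log-concave, with law $\mu$.
\begin{enumerate}
\item[{\rm (1)}] If $\Lambda_X^*(a)<\infty$, there is a probability measure $\alpha$ with barycenter $a$ and $D(\alpha\|\mu)=\Lambda_X^*(a)$.
\item[{\rm (2)}] If $X$ is symmetric and $p\gr2$, then $C_1^{-1}Z_p(X)\subseteq\{\Lambda_X^*\ls p\}\subseteq C_1Z_p(X)$, where $C_1$ is absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(2) is due to Lata\l a and Wojtaszczyk~\cite[Section~3]{LW}.
In~(1), $a$ is an interior point of the support: otherwise $\langle\theta,X-a\rangle<0$ almost surely for some $\theta$, which forces $\Lambda_X^*(a)=\infty$.
Thus $\Lambda_X(\theta)-\langle\theta,a\rangle$ tends to infinity with $|\theta|$ and attains its minimum.
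The set $\{\Lambda_X<\infty\}$ is open, because integrable log-concave functions decay exponentially.
At the minimizer we therefore have $\nabla\Lambda_X(\theta)=a$, and $d\alpha=e^{\langle\theta,x\rangle-\Lambda_X(\theta)}d\mu$ is the required measure.
\end{proof}

The quantity $H(X,K)$ does not change when $K$ is translated, and $r\mapsto H(X,rK)$ is nonincreasing on $(0,\infty)$.
We need four further elementary properties.

\begin{lemma}\label{lem:H}
Let $Y$ be a random vector with law $\nu$, and let $K,K_1,\ldots,K_m$ be nonempty compact convex sets.
\begin{enumerate}
\item[{\rm (1)}] $H(Y,K)\gr-\ln Q(Y,K)$.
\item[{\rm (2)}] $H(Y,K)\ls-\E\ln\lambda(Y-K)$ for every probability measure $\lambda$.
\item[{\rm (3)}] If $L=\bigcap_j(K_j-K_j)$, then $-\E\ln\nu(Y+L)\ls\sum_jH(Y,K_j)$.
\item[{\rm (4)}] If $Y_k\to Y$ in law, then $H(Y,K)\ls\liminf_kH(Y_k,K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
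Suppose that $Y-U_j\in K_j$ for all $j$.
We may take the $U_j$ conditionally independent given $Y$.
Given $U=(U_1,\ldots,U_m)$, the law of $Y$ is carried by $A_U=\bigcap_j(U_j+K_j)$, so~\eqref{eq:chain} gives
$$ -\E\ln\nu(A_U)\ls I(Y;U)\ls\sum_jI(Y;U_j). $$
For $m=1$ this proves~(1).
It also proves~(3), because $Y\in A_U$ implies $A_U\subseteq Y+L$.

For~(2), assume the right hand side finite, draw $U$ from $\lambda$ conditioned on $Y-K$, and apply~\eqref{eq:chain} to $\law(U\mid Y)$.
For~(4), almost optimal pairs $(Y_k,U_k)$ form a tight sequence because $K$ is compact, and the constraint $Y_k-U_k\in K$ passes to weak limits.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Splitting of pairs of measures}\label{sec:splitting}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Until Corollary~\ref{cor:shift}, $\mu$ is a log-concave probability measure carried by a ball $R_\mu B_2^n$, and $D(\alpha)$ stands for $D(\alpha\|\mu)$.
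Fix $0<t<1$ and put $s=1-t$.
For probability measures $\alpha,\beta$ of finite entropy, define
$$ m(\alpha,\beta)=\inf D(\law(tX+sY)),\qquad
\Delta_t(\alpha,\beta)=\frac{tD(\alpha)+sD(\beta)-m(\alpha,\beta)}{s}, $$
where the infimum is over all couplings $(X,Y)$ of $\alpha$ and $\beta$.
Lemma~\ref{lem:displacement} says that the deficit $\Delta_t(\alpha,\beta)$ is nonnegative.

A \emph{splitting} of $(\alpha,\beta)$ is a finite family $(w_j,\alpha_j,\beta_j)$ of positive weights and probability measures with $\alpha=\sum_jw_j\alpha_j$ and $\beta=\sum_jw_j\beta_j$.
Its \emph{cost} is
$$ \iota=\sum_jw_jD(\alpha_j)-D(\alpha). $$
By~\eqref{eq:chain}, all the pieces have finite entropy, and $\iota$ is the mutual information between a sample from $\alpha$ and the index of its piece.
If each pair $(\alpha_j,\beta_j)$ is split again at cost $\iota_j$, the resulting splitting of $(\alpha,\beta)$ has cost $\iota+\sum_jw_j\iota_j$.
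For $v>0$ put
\begin{equation}\label{eq:F}
F_{\alpha,\beta}(v)=\inf\Big\{\sum_jw_j\Delta_t(\alpha_j,\beta_j)+v\iota\Big\},
\end{equation}
the infimum being over all splittings.
This function is concave and nondecreasing, with values in $[0,\Delta_t(\alpha,\beta)]$.
Hence its left derivative $g_t$ is nonnegative and nonincreasing, and
\begin{equation}\label{eq:g}
\int_0^\infty g_t(v)\,dv\ls\Delta_t(\alpha,\beta),\qquad g_t(v)\ls\frac{\Delta_t(\alpha,\beta)}{v}.
\end{equation}

We call a triple $(t,v,\kappa)$ \emph{admissible} if there are $0<r<c<1$ such that
\begin{equation}\label{eq:admissible}
t+s(v+r)<c\qquad\text{and}\qquad\frac{s\ln(c/r)}{t\ln(1/c)}\ls\kappa.
\end{equation}
For example, $(1/2,1/4,5)$ is admissible, with $r=1/5$ and $c=3/4$.

\begin{theorem}\label{th:splitting}
Let $(t,v,\kappa)$ be admissible, and let $X$ and $Y$ have laws $\alpha$ and $\beta$ of finite entropy.
\begin{enumerate}
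\item[{\rm (i)}] If $\beta$ is carried by a compact convex set $K$, then $H(X,\kappa K)\ls g_t(v)$.
\item[{\rm (ii)}] There is a random vector $V$ with $D(\law(V))\ls D(\alpha)+g_t(v)$ and $V-\E X\preceq\kappa(Y-\E Y)$.
\end{enumerate}
\end{theorem}

We first treat pairs for which the trivial splitting is almost optimal.

\begin{lemma}\label{lem:stable}
In the setting of Theorem~$\ref{th:splitting}$, every convex $1$-Lipschitz function $f$ satisfies
$$ \E f(X-\E X)\ls\E f(\kappa(Y-\E Y))+B\sqrt{\Delta_t(\alpha,\beta)-F_{\alpha,\beta}(v)}, $$
where $B$ depends only on $t,v,\kappa$ and $R_\mu$.
\end{lemma}

\begin{proof}
Take $r,c$ as in~\eqref{eq:admissible}, put $c_0=t+s(v+r)$, and let $\eta>\Delta_t(\alpha,\beta)-F_{\alpha,\beta}(v)$.
Fix the law of a label $\xi$, with atoms $\theta_j$ of weights $w_j>0$.
For $i\gr0$ define
$$ S_\alpha(i)=\sup\{\E\langle\xi,X-\E X\rangle:I(X;\xi)\ls i\}, $$
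where the supremum is over couplings of $\alpha$ and $\law(\xi)$, and define $S_\beta$ in the same way.
These functions are nonnegative and nondecreasing.
Once $i$ exceeds the Shannon entropy of $\xi$, they are equal to $W_\alpha=W(X-\E X,\xi)$ and $W_\beta=W(Y-\E Y,\xi)$.
Pinsker's inequality gives $S_\alpha(i)\ls2R_\mu\sqrt{2i}$.

Let $i\gr i_0:=2\eta/(c-c_0)$.
Take any couplings with $I(X;\xi)\ls i$ and $I(Y;\xi)\ls ri$, and let $\alpha_j,\beta_j$ be the conditional laws given $\xi=\theta_j$.
They form a splitting of cost $I(X;\xi)$, so
$$ \sum_jw_j\Delta_t(\alpha_j,\beta_j)+vI(X;\xi)\gr\Delta_t(\alpha,\beta)-\eta. $$
Multiplying by $s$ and using~\eqref{eq:chain}, we obtain
$$ \sum_jw_jm(\alpha_j,\beta_j)\ls m(\alpha,\beta)+(t+sv)I(X;\xi)+sI(Y;\xi)+s\eta\ls m(\alpha,\beta)+c_0i+\eta. $$
Given $\xi=\theta_j$, couple $X$ and $Y$ so that $M=tX+sY$ has entropy at most $m(\alpha_j,\beta_j)+\eta$.
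Unconditionally, $(X,Y)$ is a coupling of $\alpha$ and $\beta$, and therefore $D(\law(M))\gr m(\alpha,\beta)$.
Another application of~\eqref{eq:chain} gives
$$ I(M;\xi)\ls c_0i+2\eta\ls ci. $$

Draw $\xi'$ from $\law(\xi\mid M)$, conditionally independently of $(X,Y,\xi)$ given $M$.
Then $(\xi',M)$ has the same law as $(\xi,M)$, and by data processing both $I(X;\xi')$ and $I(Y;\xi')$ are at most $ci$.
Consequently,
$$ t\,\E\langle\xi,X-\E X\rangle+s\,\E\langle\xi,Y-\E Y\rangle=\E\langle\xi',M-\E M\rangle\ls tS_\alpha(ci)+sS_\beta(ci). $$
Taking the supremum over the two initial couplings yields
\begin{equation}\label{eq:increments}
t\big(S_\alpha(i)-S_\alpha(ci)\big)\ls s\big(S_\beta(ci)-S_\beta(ri)\big),\qquad i\gr i_0.
\end{equation}

If $S$ is nondecreasing and eventually equal to $W$, then for $0<x<y$,
$$ \int_{i_0}^\infty\big(S(yi)-S(xi)\big)\frac{di}{i}=W\ln\frac yx-\int_{xi_0}^{yi_0}S(i)\frac{di}{i}. $$
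Integrating~\eqref{eq:increments} against $di/i$ therefore gives
$$ t\ln(1/c)\big(W_\alpha-S_\alpha(i_0)\big)\ls s\ln(c/r)\,W_\beta. $$
Thus $W_\alpha\ls\kappa W_\beta+4R_\mu\sqrt{\eta/(c-c_0)}$ for every label.
Apply Lemma~\ref{lem:labels} and let $\eta$ decrease to $\Delta_t(\alpha,\beta)-F_{\alpha,\beta}(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:splitting}$]
Write $F=F_{\alpha,\beta}$.
For $\varepsilon>0$ choose a splitting $(w_j,\alpha_j,\beta_j)$, of cost $\iota_\varepsilon$, which attains the infimum in~\eqref{eq:F} up to $\varepsilon$.
For $0<v'<v$ the same splitting shows that $F(v')\ls F(v)+\varepsilon-(v-v')\iota_\varepsilon$.
Letting first $\varepsilon\to0$ and then $v'\to v$, we get
\begin{equation}\label{eq:cost}
\limsup_{\varepsilon\to0}\iota_\varepsilon\ls g_t(v).
\end{equation}
Splitting every piece again gives $F(v)\ls\sum_jw_jF_{\alpha_j,\beta_j}(v)+v\iota_\varepsilon$, and hence
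$$ \sum_jw_j\big(\Delta_t(\alpha_j,\beta_j)-F_{\alpha_j,\beta_j}(v)\big)\ls\varepsilon. $$
Let $X_j,Y_j$ have laws $\alpha_j,\beta_j$ and means $a_j,b_j$.
By Lemma~\ref{lem:stable} and the concavity of the square root, any convex $1$-Lipschitz functions $f_j$ satisfy
\begin{equation}\label{eq:pieces}
\sum_jw_j\E f_j(X_j-a_j)\ls\sum_jw_j\E f_j(\kappa(Y_j-b_j))+B\sqrt\varepsilon.
\end{equation}

For~(i), take $f_j(x)=\operatorname{dist}(x+\kappa b_j,\kappa K)$, so that the sum on the right vanishes.
Let $J$ have law $(w_j)$, let $X$ have conditional law $\alpha_J$, and put $U_\varepsilon=a_J-\kappa b_J$.
Then $I(X;U_\varepsilon)\ls\iota_\varepsilon$ and $\E\operatorname{dist}(X-U_\varepsilon,\kappa K)\ls B\sqrt\varepsilon$.
The pairs $(X,U_\varepsilon)$ are uniformly bounded.
By~\eqref{eq:cost}, any weak limit $(X,U)$ as $\varepsilon\to0$ satisfies $I(X;U)\ls g_t(v)$ and $X-U\in\kappa K$.

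For~(ii), couple the $X_j$ as in Lemma~\ref{lem:displacement} and put $V_\varepsilon=\sum_jw_jX_j$.
Then $D(\law(V_\varepsilon))\ls D(\alpha)+\iota_\varepsilon$.
Since $\sum_jw_ja_j=\E X$ and $\sum_jw_jb_j=\E Y$,
$$ V_\varepsilon-\E X=\sum_jw_j\big(X_j-a_j+\kappa(b_j-\E Y)\big). $$
Let $f$ be convex and $1$-Lipschitz.
Jensen's inequality and~\eqref{eq:pieces}, with $f_j(x)=f(x+\kappa(b_j-\E Y))$, give
$$ \E f(V_\varepsilon-\E X)\ls\sum_jw_j\E f(\kappa(Y_j-\E Y))+B\sqrt\varepsilon=\E f(\kappa(Y-\E Y))+B\sqrt\varepsilon. $$
Any weak limit $V$ of the uniformly bounded vectors $V_\varepsilon$ has the required properties.
\end{proof}

The following consequence replaces the Cameron--Martin formula.
It produces a measure of controlled entropy which has the barycenter of $\alpha$ and is concentrated almost as well as $\beta$.

\begin{corollary}\label{cor:shift}
Let $\mu$ be any log-concave probability measure.
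Let $\alpha,\beta$ have finite entropy relative to $\mu$ and barycenters $a,b$, and let $Y$ have law $\beta$.
There is a random vector $V$ such that
$$ D(\law(V)\|\mu)\ls5D(\alpha\|\mu)+4D(\beta\|\mu)\qquad\text{and}\qquad V-a\preceq5(Y-b). $$
\end{corollary}

\begin{proof}
If $\mu$ has compact support, apply Theorem~\ref{th:splitting}(ii) with the triple $(1/2,1/4,5)$.
By~\eqref{eq:g}, $g_{1/2}(1/4)\ls4\Delta_{1/2}(\alpha,\beta)\ls4(D(\alpha)+D(\beta))$.

In general, $\alpha$ and $\beta$ have finite first moments because $\mu$ has an exponential moment.
Condition $\mu,\alpha,\beta$ on $kB_2^n$ to obtain $\mu_k,\alpha_k,\beta_k$.
The relative entropies and the barycenters $a_k,b_k$ converge to the original ones.
Let $V_k$ be given by the compact case.
Since $\beta_k\ls2\beta$ for large $k$, testing the convex order with the functions $(|x|-R)_+$ shows that the $V_k$ are uniformly integrable.
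A subsequence converges in law, and the inequalities for convex Lipschitz functions pass to the limit.
So does the entropy bound, because $D(\law(V_k)\|\mu)=D(\law(V_k)\|\mu_k)-\ln\mu(kB_2^n)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Small ball probabilities and \texorpdfstring{$\varepsilon$}{epsilon}-entropy}\label{sec:entropy}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

With $\alpha=\mu$ and a single admissible triple, Theorem~\ref{th:splitting} gives $H(X,5K)\ls-4\ln Q(X,K)$.
To remove the factor $4$, which would appear as an exponent in Theorem~\ref{th:main}, we integrate over $v$.
Throughout this section $\tau$ is a random variable with density $r^{-2}\ln r$ on $[1,\infty)$.
For $x\gr1$,
\begin{equation}\label{eq:tau}
\PP\{\tau>x\}=\frac{1+\ln x}{x},\qquad\E\ln_+(\tau/x)=\frac{2+\ln x}{x}.
\end{equation}

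\begin{proposition}\label{prop:integral}
Let $\mu$ be log-concave with compact support, and let $\alpha,\beta$ have finite entropy relative to $\mu$.
If $X$ has law $\alpha$ and $\beta$ is carried by a translate of a compact convex set $K$, then
$$ \int_1^\infty H(X,rK)\,\frac{\ln r}{r^2}\,dr\ls\liminf_{t\to1}\Delta_t(\alpha,\beta). $$
\end{proposition}

\begin{proof}
For $0<v<1$ let $\kappa(v)>1$ be defined by $\PP\{\tau\ls\kappa(v)\}=v$.
We claim that, if $\kappa>\kappa(v)$, then $(t,v,\kappa)$ is admissible for all $t$ close to $1$.
Choose $u$ with $(1+\ln\kappa)/\kappa<u<1-v$, and put $r=1/\kappa$ and $c=1-s(u-r)$.
Then $r<t+s(v+r)<c<1$, and
$$ \lim_{t\to1}\frac{s\ln(c/r)}{t\ln(1/c)}=\frac{\ln\kappa}{u-1/\kappa}<\kappa. $$
This proves the claim.

Let $t_k\to1$ be a sequence which realizes the lower limit, and let $\delta>0$.
Theorem~\ref{th:splitting}(i) gives $H(X,(1+\delta)\kappa(v)K)\ls\liminf_kg_{t_k}(v)$ for every $v\in(0,1)$.
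By Fatou's lemma and~\eqref{eq:g},
$$ \int_0^1H(X,(1+\delta)\kappa(v)K)\,dv\ls\liminf_{t\to1}\Delta_t(\alpha,\beta). $$
The monotone function $r\mapsto H(X,rK)$ has at most countably many discontinuities.
We may therefore let $\delta\to0$ by monotone convergence, and the substitution $r=\kappa(v)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:entropy}$]
The right hand inequality in~\eqref{eq:entropy} is Lemma~\ref{lem:H}(1).
For the other two we may assume that $Q(X,K)>0$.
If $X_k$ is $X$ conditioned on $kB_2^n$, then $X_k\to X$ in total variation, so $Q(X_k,K)\to Q(X,K)$.
By Lemma~\ref{lem:H}(4) and Fatou's lemma, it is enough to consider the case where $\mu=\law(X)$ has compact support.

For $r\gr1$ put
$$ h(r)=H(X,rK),\qquad\varphi(r)=-\ln Q(X,rK),\qquad\psi(r)=\varphi(1)-\varphi(r). $$
By log-concavity $\psi$ is concave; it is also nondecreasing, with values in $[0,\varphi(1)]$.
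The supremum defining $Q(X,rK)$ is attained, by upper semicontinuity.
Let $\beta_r$ be $\mu$ conditioned on a maximizing translate of $rK$, so that $D(\beta_r)=\varphi(r)$.
Since $\Delta_t(\mu,\beta_r)\ls\varphi(r)$, Proposition~\ref{prop:integral} gives
\begin{equation}\label{eq:average}
\E h(r\tau)\ls\varphi(r),\qquad r\gr1.
\end{equation}
For $r=1$ this is~\eqref{eq:entropy-integral}.

We next show that $\psi$ grows at most logarithmically.
Fix $R>1$ and apply Proposition~\ref{prop:integral} to the pair $(\beta_R,\beta_1)$.
Every interpolation of this pair lies in a translate of $(tR+s)K$, so $m(\beta_R,\beta_1)\gr\varphi(R-s(R-1))$.
Denoting by $\psi'$ the left derivative, we deduce that
$$ \liminf_{t\to1}\Delta_t(\beta_R,\beta_1)\ls\psi(R)-(R-1)\psi'(R). $$
If $X_R$ has law $\beta_R$, then $Q(X_R,rK)\ls e^{\varphi(R)-\varphi(r)}$, and Lemma~\ref{lem:H}(1) gives $H(X_R,rK)\gr\psi(R)-\psi(r)$.
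Therefore
$$ (R-1)\psi'(R)\ls\Gamma:=\E\psi(\tau)<\infty. $$
Integrating from $10$, we get $\psi(R)\ls\psi(10)+\Gamma\ln_+(R/9)$ for all $R\gr1$.
By~\eqref{eq:tau}, $\E\ln_+(\tau/9)<1/2$.
Substituting $R=\tau$ and taking expectations shows that $\Gamma\ls2\psi(10)$, and hence
\begin{equation}\label{eq:growth}
\psi(R)\ls\psi(10)\big(1+2\ln_+(R/9)\big),\qquad R\gr1.
\end{equation}

Suppose now that $h(1000)>\varphi(1)$.
Then $h(10\tau)>\varphi(1)$ when $\tau\ls100$, while $h(10\tau)\gr\varphi(1)-\psi(10\tau)$ always.
Inequality~\eqref{eq:average} with $r=10$ gives
$$ \psi(10)<\E\big[\psi(10\tau)\mathbf 1_{\{\tau>100\}}\big]. $$
By~\eqref{eq:growth} and~\eqref{eq:tau}, the right hand side is at most
$$ \psi(10)\left[\Big(1+2\ln\frac{1000}{9}\Big)\frac{1+\ln100}{100}+2\cdot\frac{2+\ln100}{100}\right]\ls\frac34\,\psi(10). $$
This is impossible, so $h(1000)\ls\varphi(1)$.
\end{proof}

To see that a dilation by at least $e$ is needed, let $X$ be a standard exponential variable and $K=[0,a]$.
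The differential entropy of $X$ is $1$, so $H(X,CK)\gr1-\ln(Ca)$.
On the other hand, $-\ln Q(X,K)=-\ln a+o(1)$ as $a\to0$.

Combining Theorem~\ref{th:entropy} with Lemma~\ref{lem:H}(3), we find that a randomly centered ball is, after dilation, as heavy as the best ball.

\begin{corollary}\label{cor:random-center}
Let $X$ be log-concave with law $\mu$, and let $K$ be a nonempty compact origin symmetric convex set.
Then
$$ \E\ln\mu(X+2000K)\gr\ln Q(X,K). $$
\end{corollary}

The left hand side is the expectation of a concave function of $X$.
This is how the convex order will act on small ball probabilities.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weak domination and comparison of distributions}\label{sec:domination}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first pass from linear functionals to convex functions by means of Corollary~\ref{cor:shift}.
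For Gaussian $X$, the following statement is, apart from the value of the constant, van Handel's form~\cite{vanHandel} of Talagrand's comparison theorem.

\begin{proposition}\label{prop:convex}
Let $X$ be centered and log-concave in $\R^n$, and let $Y$ be a random vector with $\Lambda_Y\ls\Lambda_X$.
Then $Y\preceq104X$.
\end{proposition}

\begin{proof}
The hypothesis implies that $Y$ is integrable and centered, and that it lies in the linear span of the support of $X$.
We may thus assume that $\mu=\law(X)$ is nondegenerate.
Fix the law of a label $\xi$.
By Lemma~\ref{lem:labels}, it suffices to prove that $W(Y,\xi)\ls104W(X,\xi)$.

For $i>0$ let $T_X(i)$ be the supremum of $\E\langle\xi,X\rangle$ over all triples $(X,U,\xi)$, with $U$ taking values in a Euclidean space, such that $X$ and $\xi$ have the prescribed laws, are conditionally independent given $U$, and satisfy
$$ I(X;U)\ls i,\qquad I(\xi;U)\ls i. $$
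Define $T_Y$ in the same way.
The value of a triple is $\E\langle\E[\xi\mid U],\E[X\mid U]\rangle$.
By martingale convergence and data processing, the supremum does not change if $U$ is required to have finitely many values.
The function $T_X$ is nonnegative and nondecreasing, and the choice $U=\xi$ shows that it equals $W(X,\xi)$ for large $i$.
Since $I(X;\xi)\ls i$, Pinsker's inequality gives $T_X(i)\ls R\sqrt{2i}+2\E[|X|\mathbf 1_{\{|X|>R\}}]$ for every $R>0$, so $T_X(i)\to0$ as $i\to0$.
The same statements hold for $T_Y$.
We shall prove that
\begin{equation}\label{eq:T}
T_Y(i)-T_Y(i/2)\ls26\big(T_X(2i)-T_X(i/8)\big),\qquad i>0.
\end{equation}
Summing over $i=2^k$, $k\in\mathbb Z$, then gives $W(Y,\xi)\ls4\cdot26\,W(X,\xi)$.

\smallskip
\emph{The coupling.}
Take a triple $(X,U_1,\xi)$ allowed in $T_X(i/8)$ and a triple $(Y,U_2,\xi)$ allowed in $T_Y(i)$, where $U_1$ and $U_2$ have finitely many values.
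Put
$$ \beta_{u_1}=\law(X\mid U_1=u_1),\qquad b(u_1)=\E[X\mid U_1=u_1],\qquad a(u_2)=\E[Y\mid U_2=u_2]. $$
The values of the two triples are $x_0=\E\langle\xi,b(U_1)\rangle$ and $y_0=\E\langle\xi,a(U_2)\rangle$.
Since $\Lambda_X^*\ls\Lambda_Y^*$, inequality~\eqref{eq:cramer-information} and Lemma~\ref{lem:cramer}(1) provide measures $\alpha_{u_2}$ with barycenters $a(u_2)$ and $\E D(\alpha_{U_2}\|\mu)\ls i$.
Also, $\E D(\beta_{U_1}\|\mu)\ls i/8$.

Realize $(\xi,U_1,U_2,Y)$ on one space, with $U_1$ and $(U_2,Y)$ conditionally independent given $\xi$.
Given $U=(U_1,U_2)=(u_1,u_2)$, and independently of $(\xi,Y)$, we generate three vectors.
The vector $V$ has the law provided by Corollary~\ref{cor:shift} for $(\alpha_{u_2},\beta_{u_1})$.
The vector $X_1$ has law $\beta_{u_1}$ and is coupled with $V$ as in Lemma~\ref{lem:displacement}, for the combination
$$ M=\tfrac{21}{22}X_1+\tfrac1{22}V. $$
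The vector $X_2$ also has law $\beta_{u_1}$.
It is drawn given $(U,V)$ by Strassen's theorem, independently of $X_1$, so that
\begin{equation}\label{eq:strassen}
V-a(U_2)=5\,\E[X_2-b(U_1)\mid U,V,X_1].
\end{equation}
Both $(X_1,U_1)$ and $(X_2,U_1)$ have the law of the original pair $(X,U_1)$.
By~\eqref{eq:chain} and the entropy bounds above,
\begin{equation}\label{eq:M-information}
I(M;U_2\mid U_1)\ls I(M;U)\ls\E D(\law(M\mid U)\|\mu)\ls\frac i8+\frac1{22}\Big(5i+\frac i2\Big)=\frac{3i}8.
\end{equation}
Finally, draw $(\xi',U_2')$ from $\law(\xi,U_2\mid M,U_1)$, conditionally independently of all the previous variables given $(M,U_1)$.
Then $(\xi',U_2',M,U_1)$ has the same law as $(\xi,U_2,M,U_1)$.

\smallskip
\emph{The budgets of the new label.}
Since $\xi$ and $M$ are conditionally independent given $U$, the label $\xi'$ is conditionally independent of $(X_1,X_2)$ given $U'=(U_1,U_2')$.
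Moreover,
$$ I(\xi';U')=I(\xi;U)\ls I(\xi;U_1)+I(\xi;U_2)\ls2i, $$
and for $k=1,2$, data processing and~\eqref{eq:M-information} give
$$ I(X_k;U')=I(X_k;U_1)+I(X_k;U_2'\mid U_1)\ls\frac i8+I(M;U_2\mid U_1)\ls\frac i2. $$
It follows that
\begin{equation}\label{eq:budget-X}
\E\langle\xi',X_k\rangle\ls T_X(2i),\qquad k=1,2.
\end{equation}
Next, $\xi'$ and $Y$ are conditionally independent given $(M,U_1)$, and
$$ I(\xi,Y;M,U_1)=I(\xi,Y;U_1)+I(\xi,Y;M\mid U_1)\ls I(\xi;U_1)+I(U_2;M\mid U_1)\ls\frac i2. $$
Thus the triple $(Y,(M,U_1),\xi')$ is allowed in $T_Y(i/2)$.
Since $Y$ is conditionally independent of $\xi'$ given $U_2$,
\begin{equation}\label{eq:budget-Y}
\E\langle\xi',a(U_2)\rangle=\E\langle\xi',Y\rangle\ls T_Y(i/2).
\end{equation}

\smallskip
\emph{Conclusion.}
We have $22\,\E[M\mid U]=21b(U_1)+a(U_2)$, and $\E\langle\xi',b(U_1)\rangle=x_0$ because $U_1$ was not resampled.
Using~\eqref{eq:strassen}, \eqref{eq:budget-X} and~\eqref{eq:budget-Y}, we obtain
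\begin{align*}
21x_0+y_0&=22\,\E\langle\xi,M\rangle=22\,\E\langle\xi',M\rangle\\
&=21\,\E\langle\xi',X_1\rangle+\E\langle\xi',a(U_2)\rangle+5\,\E\langle\xi',X_2\rangle-5x_0\\
&\ls26\,T_X(2i)+T_Y(i/2)-5x_0.
\end{align*}
Hence $y_0-T_Y(i/2)\ls26(T_X(2i)-x_0)$.
Taking the supremum over the two triples proves~\eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:general-Y}$]
Put $A=2000$, let $\mu=\law(X)$, and let $\bar\mu$ be the law of $\bar X=X-X'$, where $X'$ is an independent copy of $X$.
The measure $\bar\mu$ is symmetric and log-concave.
By Corollary~\ref{cor:random-center} and Jensen's inequality,
$$ \bar\mu(AK)=\E\mu(X+AK)\gr\PP\{X\in K\}. $$
The function $\Phi(x)=-\ln\bar\mu(x+A^2K)$ is even, convex and lower semicontinuous.
Corollary~\ref{cor:random-center}, now applied to $\bar X$ and $AK$, gives $\E\Phi(\bar X)\ls-\ln\PP\{X\in K\}$.

Let $\epsilon$ be an independent random sign.
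Since $X$ is centered, $\|\langle\theta,X\rangle\|_q\ls\|\langle\theta,\bar X\rangle\|_q$ for $q\gr1$.
Expanding the hyperbolic cosine and using~\eqref{eq:weak}, we see that $\Lambda_{\epsilon Y}\ls\Lambda_{\bar X}$.
Proposition~\ref{prop:convex} gives $\epsilon Y/104\preceq\bar X$.
By Lemma~\ref{lem:H}(2), with $\lambda=\bar\mu$,
$$ H(Y,104A^2K)=H(Y/104,A^2K)\ls\E\Phi(\epsilon Y/104)\ls\E\Phi(\bar X)\ls-\ln\PP\{X\in K\}. $$
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:main}$]
It suffices to prove~\eqref{eq:main-many}.
After intersecting with large balls, we may assume that the sets $K_j$ are compact and nonempty.
Let $C_0$ be the constant of Theorem~\ref{th:general-Y}, let $\nu=\law(Y)$, and put $L=2C_0(K_1\cap\cdots\cap K_m)$.
The function $x\mapsto-\ln\nu(x+L)$ is convex, and $Y$ is centered.
Jensen's inequality, Lemma~\ref{lem:H}(3) and Theorem~\ref{th:general-Y} give
$$ -\ln\nu(L)\ls-\E\ln\nu(Y+L)\ls\sum_{j=1}^mH(Y,C_0K_j)\ls-\sum_{j=1}^m\ln\PP\{X\in K_j\}. $$
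\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Small balls and entropy of centroid bodies}\label{sec:centroid}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The Gaussian argument of Kuelbs and Li~\cite{KL} combines a lower bound for the measure of shifted balls with the isoperimetric inequality.
We follow the same outline, with Corollary~\ref{cor:shift} in the first role and Theorem~\ref{th:entropy} in the second.

\begin{proof}[Proof of Theorem~$\ref{th:centroid}$]
Let $\mu=\law(X)$ and $\mathcal B=\{\Lambda_X^*\ls p\}$, and assume that $\mu(K)\gr e^{-p}$.
Let $\beta$ be $\mu$ conditioned on $K$; it is centered and has entropy at most $p$.
For $a\in\mathcal B$, take $\alpha$ from Lemma~\ref{lem:cramer}(1) and apply Corollary~\ref{cor:shift}.
The resulting vector $V$ has entropy at most $9p$.
Testing the convex order with the distance to $5K$ shows that $V\in a+5K$ almost surely.
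Therefore
$$ \mu(a+5K)\gr e^{-9p},\qquad a\in\mathcal B. $$
A maximal family of disjoint sets of this form has at most $e^{9p}$ members, so $N(\mathcal B,10K)\ls e^{9p}$.
By Lemma~\ref{lem:cramer}(2), $N(Z_p(X),10C_1K)\ls e^{9p}$.

By Theorem~\ref{th:entropy}, there is $U$ with $X-U\in1000K$ and $I(X;U)\ls2p$.
Put $\widehat X=\E[X\mid U]$.
Then $X-\widehat X\in2000K$, and $\E\Lambda_X^*(\widehat X)\ls2p$ by~\eqref{eq:cramer-information}.
Since $\Lambda_X^*$ is convex and vanishes at the origin, $\|x\|_{\mathcal B}\ls1+\Lambda_X^*(x)/p$.
Hence
$$ \E\|X\|_{K+Z_p(X)}\ls2000+C_1\E\|\widehat X\|_{\mathcal B}\ls2000+3C_1, $$
which completes the proof of~(i).

For~(ii), Markov's inequality shows that $2A(K+Z_p(X))$ has measure at least $1/2$.
This set is covered by at most $e^{Ap}$ translates of $2A(1+A)K\subseteq4A^2K$.
Among the translates of a symmetric convex set the centered one has the largest measure, so $\mu(4A^2K)\gr e^{-Ap}/2\gr e^{-2Ap}$.
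\end{proof}

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From first moments to lower quantiles}\label{app:first}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In~\cite[Theorem~1.1]{HL}, the passage from a first moment comparison to higher moments costs a factor which grows with the order.
In the opposite direction only an absolute factor is lost.

\begin{corollary}
Let $X$ and $Y$ be symmetric nondegenerate log-concave vectors in $\R^n$ such that $\E\|Y\|\ls\E\|X\|$ for every norm.
Then $\PP\{Y\in CK\}\gr\PP\{X\in K\}$ for every origin symmetric convex body $K$ with $\PP\{X\in K\}\ls1/2$, where $C$ is absolute.
\end{corollary}

\begin{proof}
Let $\mu=\law(X)$.
We use the inequality $1-\mu(rB)\ls(1-\mu(B))^{(r+1)/2}$, valid for symmetric convex $B$ and $r\gr1$; see~\cite{LS,Guedon}.
Put $L=2000K$ and $a=\ln(\mu(L)/\mu(K))$.
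The case $r=3$ shows that $a\gr\ln(3/2)$.

The function $\Psi(x)=\ln\mu(L)-\ln\mu(x+L)$ is even, convex and nonnegative, and $\Psi(0)=0$.
Corollary~\ref{cor:random-center} gives $\E\Psi(X)\ls a$.
Thus $B=\{\Psi\ls2a\}$ is a symmetric convex body of measure at least $1/2$, and
$$ \E\|Y\|_B\ls\E\|X\|_B\ls1+\int_1^\infty2^{-(r+1)/2}\,dr\ls3. $$
With probability at least $5/6$ we have $Y\in18B$, and then $\Psi(Y/72)\ls a/2$.
Taking $X$ and $Y$ independent, and noting that $5/6\gr e^{-a/2}$, we conclude that
$$ \PP\{Y\in72L\}\gr\PP\{X-Y/72\in L\}=\mu(L)\,\E e^{-\Psi(Y/72)}\gr\tfrac56e^{-a/2}\mu(L)\gr\mu(K). $$
\end{proof}

\bigskip

\noindent{\bf Keywords:} log-concave random vectors, small ball probabilities, weak domination, rate--distortion function, convex order, $L_p$-centroid bodies.

\smallskip

\noindent{\bf 2020 Mathematics Subject Classification:} Primary 60E15; Secondary 52A23, 46B09, 94A34.

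\end{document}
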